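# A Critical Exponent for Expert Specialization in Mixture-of-Experts for Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li and Duan's mixture-of-experts model for mobile edge computing, a gate routes each task to an idle server. The gate is trained on a locality loss, the distance by which that server's model moves. We ask which routing the gate settles on, and how this depends on the power $\alpha$ to which the distance is raised. In the heavily overparameterized limit, we prove that the gate divides each task type among the experts in inverse proportion to their losses. For the original choice $\alpha=1$, it therefore produces no specialization: at every polynomial horizon, its error is asymptotically that of routing blind to task types. The exponent $2$ is critical for retaining specialization. Below it, a system with enough experts has error bounded away from zero however tight the clusters are. Above it, a specialized system keeps its error near the within-cluster level. From zero initialization, the experts separate only above a second threshold, which we determine exactly. It equals $2(N-1)$ for $N$ equally likely, equidistant tasks.

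## I. Introduction

Servers in mobile edge computing (MEC) learn from streams of offloaded tasks, and a server given unrelated tasks forgets the earlier ones. Li and Duan [1] address this by treating the servers as the experts of a mixture-of-experts (MoE) model. A linear gate selects the idle expert with the highest score and is trained online on the locality loss. They conclude that, with enough experts, each expert specializes and the overall generalization error falls to the within-cluster level.

However, this gate observes only the expert it selects, and every update lowers that expert's score. What routing does such a rule settle on? Does it matter that the loss is a distance rather than its square or cube?

The closest earlier work is [2], which uses the same loss together with a load-balancing term and has no busy experts. Its Proposition 2 states that score gaps close under continued training, which motivates stopping the gate early. It does not identify the resulting routing or error, and it does not vary the exponent. Recent papers study collapse and symmetry breaking in other router models [3]–[6]. To our knowledge, none treats the locality loss or busy experts.

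The shares we derive have the form of fuzzy $c$-means memberships [7], and eigenvalue thresholds for the splitting of coincident centers are known in clustering [8], [9]. There the memberships are prescribed. Here they emerge from hard routing.

Two difficulties arise.

- *Discontinuous routing with busy experts.* The gate takes an argmax over a changing set and receives delayed feedback. Its dynamics are not a smooth gradient flow.
- *Horizons beyond a fluid limit.* Identical experts remain identical in any symmetric deterministic limit. We must decide whether noise separates them over much longer times.

Our contributions are as follows.

- *The routing learned by the gate.* Section III shows that the gate equalizes the experts' cumulative losses on each type, for arbitrary bounded delays. This yields a closed differential equation.
- *An exact threshold for separation.* Sections IV and V find the exponent $\alpha_c\ge2$ above which experts initialized at zero separate. Below it, the error is the type-blind benchmark of [1]. The specialization conclusions of [1] therefore fail in our regime.
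- *A critical exponent for retention.* Section V shows that specialization is lost for $\alpha<2$ and retained for $\alpha>2$, for every arrangement of the cluster centers.

## II. System Model and Problem Setting

### A. Tasks and Experts

There are $M$ experts and $N\ge2$ task types with frequencies $\nu_n>0$. Fix orthonormal feature signals $v_1,\dots,v_N\in\mathbb R^p$, and let $H$ be their orthogonal complement. Fix distinct nonzero cluster centers $w_1,\dots,w_N\in H$ and a cluster radius $\sigma\ge0$.

**Definition 1.** Task $t$ is generated independently of the past as follows.

1. Draw a type $n_t\sim\nu$.
2. Set the ground truth $z_t=w_{n_t}+\sigma U_t$, with $U_t$ uniform on the unit sphere of $H$.
3. Form $X_t$ from $s\ge2$ columns: $v_{n_t}$ and $s-1$ independent centered isotropic Gaussian vectors. The outputs are $X_t^\top z_t$.

This is [1, Definition 1] with unit signal amplitude, one signal per cluster and isotropic clusters. For small $\sigma_0$, taking the centers to be $\sigma_0$ times coordinate vectors and $\sigma=\sigma_0^2$ gives the separation in [1, Assumption 1].

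Let $P_t$ be the orthogonal projection onto the columns of $X_t$. The selected expert $m_t$ makes the minimum-norm update
$$w\leftarrow w+P_te_t,\qquad e_t=z_t-w.\tag{1}$$
It is idle again at time $t+d_t$, where $d_t\in\{1,\dots,d\}$ may depend on anything except future tasks. We assume $M>d$.

Write $w^{(m)}(t)$ for the model of expert $m$ after it has learned all its tasks that arrived before $t$. The initial models are deterministic and lie in $H$.

### B. The Gate

We let the variance of the Gaussian columns tend to zero. This leaves $P_t$ unchanged and makes the gate's input, the column sum of $X_t$, equal to $v_{n_t}$. The gate thus recognizes types perfectly. It is described by scores $h_{m,n}=\langle\theta^{(m)},v_n\rangle$, initially zero.

*Step 1.* The router selects the idle expert $m_t$ maximizing $h_{m,n_t}+r_t^{(m)}$, breaking ties by index. The exploration noise is independent of the tasks and satisfies $|r_t^{(m)}|\le\bar r$.

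*Step 2.* It records the softmax $\pi$ of $(h_{m,n_t})_{m\le M}$.

*Step 3.* When the task completes, it takes a gradient step on $\pi_{m_t}\|P_te_t\|^\alpha$:
$$h_{j,n_t}\leftarrow h_{j,n_t}-\eta\|P_te_t\|^\alpha\,\pi_{m_t}\big(\mathbb 1\{j=m_t\}-\pi_j\big)\qquad\text{for all }j.\tag{2}$$

Here $\alpha>0$. For $\alpha=1$, this is Algorithm 1 of [1], with the gradient computed in its Lemma 3.

### C. Error and Asymptotic Regime

The overall generalization error is
$$G_T=\frac1T\sum_{t=1}^T\|w^{(m_t)}(T+1)-z_t\|^2 .$$
Put
$$\Delta_{nk}=\|w_n-w_k\|^2+2\sigma^2,\qquad \delta=\min_{n\ne k}\|w_n-w_k\|^2,\qquad G^{\rm mix}=\nu^\top\Delta\nu .$$
The quantity $G^{\rm mix}$ is the mean squared distance between two independent tasks. It is the limiting error of type-blind offloading [1, Proposition 4]. The corresponding within-cluster level is $2\sigma^2$.

We study the limit
$$\kappa=\frac{s-1}{p-1}\to0$$
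with $M,N,d,\nu,\sigma,\alpha$ and the Gram matrix of the centers and initial models fixed. Write $b=\alpha/2$ and $\epsilon=\eta\kappa^b$, the size of a typical gate step.

**Assumption 1.** For some fixed $\omega\in(0,1)$, we have $\epsilon+\bar r\le\kappa^\omega$ and $\bar r\le\epsilon\kappa^{\omega-1}$.

This holds for every fixed $\eta>0$ when $\bar r\le\epsilon$. For $\alpha=1$ and fixed $\eta$, it holds whenever $\bar r$ is at most a positive power of $\kappa$.

All times are at most $\kappa^{-A}$, for an arbitrary fixed $A\ge3$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $\kappa$. Unless stated otherwise, $o(\cdot)$ refers to $\kappa\to0$ and is uniform in time.

## III. The Routing Learned by the Gate

The state of the experts is the matrix
$$D_{m,n}(t)=\|w^{(m)}(t)-w_n\|^2+\sigma^2 .$$
Let $C_{m,n}(I)$ count the type-$n$ tasks sent to expert $m$ during an interval $I$. Define the normalized loss $\ell_t=\kappa^{-b}\|P_te_t\|^\alpha$ and the lengths
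$$L_1=\lceil\kappa^{-\omega/8}\rceil,\qquad L_2=\lceil\kappa^{-1+\omega/4}\rceil .$$

We first describe the experts, using a pathwise version of the recursion in [10].

**Lemma 1.** Let $\mathcal S$ be a compact set of entrywise positive states. There is $\gamma=\gamma(s,p)$, bounded away from $0$ and $\infty$, such that the following holds w.o.p. On every interval $I=[t,t+L)$ with $L_1\le L\le L_2$ during which $D\in\mathcal S$,
$$D_{m,k}(t+L)-D_{m,k}(t)=\kappa\sum_nC_{m,n}(I)\big(\Delta_{kn}-D_{m,k}(t)\big)+o(\kappa L),\tag{3}$$
$$\sum_{i\in I:\,(m_i,n_i)=(m,n)}\ell_i=\gamma D_{m,n}(t)^b\,C_{m,n}(I)+o(L).\tag{4}$$
Moreover, $D$ changes by $O(\kappa L)$ over any $L$ or fewer consecutive steps taken from $\mathcal S$.

Appendix A contains the proof. Now define
$$Z_n=\sum_jD_{j,n}^{-b},\qquad u_{m,n}(D)=\frac{D_{m,n}^{-b}}{Z_n},\qquad F_m=\sum_n\nu_nu_{m,n}.$$
Call a positive state *admissible* if every $u_{m,n}<1/d$. This is a capacity condition, since an expert can always serve one task in $d$.

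**Proposition 1 (Inverse-loss routing).** Let $\mathcal S$ be a compact set of admissible states. W.o.p., on every interval $I=[t,t+L_2)$ during which $D\in\mathcal S$,
$$C_{m,n}(I)=\big(\nu_nu_{m,n}(D(t))+o(1)\big)L_2 .\tag{5}$$
Consequently $D(t+L_2)-D(t)=\kappa L_2\big(\Psi(D(t))+o(1)\big)$, where
$$\Psi(D)_{m,k}=\sum_n\nu_nu_{m,n}(D)\,(\Delta_{kn}-D_{m,k}).\tag{6}$$

Appendix B contains the proof. The gate acts as a fair scheduler: an expert with half the loss on a type receives twice as many of its tasks. Neither the learning rate nor the delay distribution affects these shares.

## IV. Learning Convergence of the Experts

The equation $\dot D=\Psi(D)$ has the equilibrium $D_{m,n}=D_n^*:=(\Delta\nu)_n$, at which every expert receives a share $1/M$ of every type. We call it the *mixed state*. Its stability is governed by the stochastic matrix
$$K_{nk}=\Delta_{nk}\nu_k/D_n^* .$$

**Proposition 2.** The eigenvalues of $K$ are real, and the smallest satisfies $\lambda_{\min}\in[-1,0)$. Set
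$$\alpha_c=2/|\lambda_{\min}|\ \ge 2.$$

1. The mixed state is asymptotically stable for $\alpha<\alpha_c$ and linearly unstable for $\alpha>\alpha_c$.
2. If $\sigma>0$ and $\alpha\le2$, it is the only positive equilibrium.

Appendix C contains the proof. For equally likely, equidistant centers, the nontrivial eigenvalues of $K$ all equal $-\delta/(ND_n^*)$, so
$$\alpha_c=2(N-1)+4N\sigma^2/\delta .$$

## V. Overall Generalization Error

We first treat the initialization used in [1].

**Theorem 1 (Zero initialization).** Let all models start at zero.

1. Suppose $\alpha<\alpha_c$. W.o.p., $\max_{m,j,n}|D_{m,n}(t)-D_{j,n}(t)|=o(1)$ for all $t\le\kappa^{-A}$. For all $1/\kappa\le T\le\kappa^{-A}$, each expert has received a fraction $1/M+o(1)$ of each type, and
$$G_T=e^{-\kappa T/M}\,\mathbb E\|z_1\|^2+\big(1-e^{-\kappa T/M}\big)G^{\rm mix}+o(1).\tag{7}$$
2. Suppose $\alpha>\alpha_c$ and $-2/\alpha$ is not an eigenvalue of $K$. Let $s$ and $\eta$ be fixed, and let $\bar r\le\epsilon$. There is a constant $\rho>0$ such that, w.o.p., $\max_{m,j,n}|D_{m,n}(t)-D_{j,n}(t)|>\rho$ for some $t\le\kappa^{-3}$.

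Appendix D contains the proof. Part 1 always covers $\alpha=1$, however many experts there are. Formula (7) has the form that [1, Proposition 4] gives for conventional offloading, and it approaches $G^{\rm mix}$ rather than $2\sigma^2$.

This contradicts the routing conclusion of [1, Proposition 2] and the within-cluster limit asserted in [1, Theorem 1]. One gap in that argument is in its Lemma 6, which infers a lower bound on a gate gap from an upper bound. The synthetic experiment in [1] uses $p=15$ and $s=10$, which is outside our regime.

We next ask whether the gate preserves specialization that is already present.

**Theorem 2 (The critical exponent is 2).** Let $\sigma>0$. In parts 1 and 2, the initial models are arbitrary, $\bar D$ exceeds every $\Delta_{nk}$ and every $D_{m,n}(1)$, and either $d=1$ or $M>d(\bar D/\sigma^2)^b$.

1. If $\alpha\le1$, then for every $\rho>0$ there is $S$ such that, w.o.p., $|G_T-G^{\rm mix}|\le\rho$ for all $S/\kappa\le T\le\kappa^{-A}$.
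2. If $\alpha<2$, there are $S$ and $c_0>0$ such that, w.o.p., $G_T\ge c_0$ for all $S/\kappa\le T\le\kappa^{-A}$. The constant $c_0$ depends only on $\alpha,\nu,\delta,\bar D$, and not on $\sigma$ or $M$.
3. Let $\alpha>2$ and $M=NM_0$ with $M_0>d$. For each $n$, start $M_0$ experts at $w_n+\sigma U$, where $U\in H$ is a unit vector orthogonal to the centers. There are $C,\sigma_1>0$, independent of $M$ and $\sigma$, such that for $\sigma\le\sigma_1$, w.o.p.,
$$G_T\le2\sigma^2+C\sigma^\alpha\qquad\text{for all }1/\kappa\le T\le\kappa^{-A}.$$

Appendix E contains the proof. The exponent has a simple interpretation. A specialist taking a fraction $x$ of foreign tasks lies at squared distance of order $x$ from its own center. Its loss there is of order $x^{\alpha/2}$, so the gate gives outsiders a share of that order. The map $x\mapsto x^{\alpha/2}$ contracts near zero exactly when $\alpha>2$.

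## VI. Conclusions

The locality-loss gate equalizes loss across experts, and its exponent decides whether this is compatible with specialization. For tight clusters, under the hypotheses of the two theorems, there are three phases.

| Exponent | From zero | From specialized models |
|---|---|---|
| $\alpha<2$ | type-blind error | specialization is lost |
| $2<\alpha<\alpha_c$ | type-blind error | specialization is retained |
| $\alpha>\alpha_c$ | experts separate | specialization is retained |

Our results concern $s/p\to0$, a noiseless gate input and polynomial horizons. We have not shown that the separation above $\alpha_c$ leads to within-cluster error. For $1<\alpha\le2$, we leave open whether the mixed state attracts every initial state.

## Appendix

We stop the process when it leaves $\mathcal S$, so the models are bounded at the start of every step considered. Constants may depend on $\mathcal S$ and the fixed parameters.

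Write $X\prec Y$ if, for every fixed $a>0$, $|X|\le\kappa^{-a}Y$ w.o.p. By a union bound, such estimates hold simultaneously on all intervals within the horizon.

We use the following consequence of Burkholder's inequality in Hilbert space [11] and Markov's inequality. If the martingale differences $\xi_i$ have uniformly bounded moments of each order and the $c_i$ are deterministic, then
$$\Big\|\sum_ic_i\xi_i\Big\|\prec\Big(\sum_ic_i^2\Big)^{1/2}.\tag{8}$$

### A. Proof of Lemma 1

Write $P_t=v_{n_t}v_{n_t}^\top+Q_t$. Then $Q_t$ is a uniformly random projection of rank $s-1$ in $v_{n_t}^\perp$, with mean $\kappa(I-v_{n_t}v_{n_t}^\top)$. Let $w$ be the selected model and $a_t=\langle w,v_{n_t}\rangle$. We have
$$\|P_te_t\|^2=a_t^2+\kappa B_t(\|e_t\|^2-a_t^2).\tag{9}$$
Here $\kappa B_t\sim\mathrm{Beta}(\frac{s-1}2,\frac{p-s}2)$, independently of the past and of $n_t,m_t,z_t$. It follows that $\mathbb EB_t=1$ and $\mathbb EB_t^j\le(2j-1)!!$. Hence $\gamma:=\mathbb EB_t^b$ is bounded above, and it is bounded below by the Paley–Zygmund inequality.

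*Signal coordinates.* A type-$n$ task resets $\langle w,v_n\rangle$ to zero. Any other task multiplies it by $1-\kappa$ and adds a centered term. This term is $O(\kappa)$ in every $L^j$ norm, because $|\langle v_n,Q_te_t\rangle|\le\|Q_tv_n\|\|Q_te_t\|$.

Apply (8), with geometric weights, to all stretches of an expert's own updates. If the expert has served $g$ tasks since its last reset of type $n_t$, or since the start, then
$$a_t^2\prec\kappa^2\min(g,1/\kappa).\tag{10}$$
Let $|I|\le1/\kappa$. For each pair $(m,n)$, the first task in $I$ has $a_t^2\prec\kappa$, and the values of $g$ at the later ones sum to at most $|I|$. Therefore
$$\sum_{t\in I}a_t^2\prec\kappa.\tag{11}$$

*Distances.* By orthogonality, task $t$ changes $D_{m_t,k}$ by
$$\|Q_t(z_t-w_k)\|^2-\|Q_t(w-w_k)\|^2-a_t^2.\tag{12}$$
Given the past and $n_t,m_t$, this has mean $\kappa(\Delta_{kn_t}-D_{m_t,k})-(1-\kappa)a_t^2$. Its centered part is $O(\kappa)$ in every $L^j$ norm.

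Over at most $L$ steps, the centered parts sum to $\prec\kappa\sqrt L$. With (11), this shows that $D$ varies by $O(\kappa L)=o(1)$. Freezing $D$ in the conditional means then gives (3).

*Losses.* We have $\|e_t\|^2=D_{m_t,n_t}+\chi_t$, where $\chi_t=2\sigma\langle U_t,w_{n_t}-w\rangle$. This term is centered, has variance $O(\kappa)$, and satisfies $\chi_t\prec\sqrt\kappa$. With $b'=\min(b,1)$, equations (9) and (10) give
$$\ell_t\prec1,\qquad \ell_t-(B_tD_{m_t,n_t})^b\prec(a_t^2/\kappa+\sqrt\kappa)^{b'}.$$
By (11) and Hölder's inequality, these differences sum over $I$ to $\prec L^{1-b'}+L\kappa^{b'/2}$, which is $o(L)$. Apply (8) to the terms with $B_t^b-\gamma$ and freeze $D$. This proves (4). ∎

### B. Proof of Proposition 1

We first bound the effect of busy experts.

**Lemma 2.** In any $L$ consecutive slots, a set of $j$ experts has an idle member in at least $\min(1,j/d)L-d$ slots.

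*Proof.* Call a slot bad if all $j$ experts are busy. They must then have been selected in $j$ distinct slots among the preceding $d-1$, and those slots were good. In particular, no slot is bad if $j\ge d$.

Otherwise, take the $d$ slots ending at the last bad slot, and repeat with the slots before them. Each block contains at least $j$ good slots, all uncovered slots are good, and at most one block extends outside the interval. ∎

Fix a type $n$ and drop its index. Put $y_m=-Mh_{m,n}/\epsilon$, counting each gate update as applied at dispatch. The scores actually used differ by at most $d$ pending updates, which is $\prec1$ on this scale. By (2), $\sum_my_m=0$, and each step changes $y$ by $\prec1$. Set
$$Y=\kappa^{-\omega/2}(1+\bar r/\epsilon).$$
Assumption 1 gives $\epsilon Y\le\kappa^{\omega/2}$ and $\kappa Y\le2\kappa^{\omega/2}$. In particular, $Y=o(L_2)$.

While $\|y\|_\infty=O(Y)$, we have $\pi_j=1/M+O(\epsilon Y)$. A type-$n$ task then changes $y_j$ by
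$$\ell_t\big(\mathbb 1\{j=m_t\}-1/M+O(\epsilon Y)\big).\tag{13}$$
By (4), the change over an interval of length $L\in[L_1,L_2]$ is
$$y_j(t+L)-y_j(t)=\gamma D_j^bC_j-\Sigma+o(L),\tag{14}$$
where $\Sigma$ does not depend on $j$.

We claim that $\|y\|_\infty=O(Y)$ throughout. The argument is a quadratic drift bound of the kind used for queues with varying connectivity [12]. Let
$$\bar y=\sum_mu_my_m,\qquad V=\sum_mu_m(y_m-\bar y)^2 .$$
The shares are bounded below on $\mathcal S$, so $V$ is comparable to $\|y\|_\infty^2$.

Divide time into windows of length $L_1$. We show inductively that $V\le Y^2$ at the start of each window. Initially $V=0$. A window changes $y$ by $\prec L_1$, which is $o(Y)$, so only the case $Y^2/4\le V\le Y^2$ needs attention.

In that case, use (14) and $u_mD_m^b=1/Z_n$. The change in $V$ is at most
$$\frac{2\gamma}{Z_n}\sum_m(y_m-\bar y)C_m+o(L_1Y).\tag{15}$$
The error term includes the squared increments, which are $\prec L_1^2$, and the change of weights, which contributes $O(\kappa L_1Y^2)$.

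Order the experts so that $y_1\le\dots\le y_M$ at the start of the window. Let $C_{\le j}$ and $u_{\le j}$ denote partial sums. Summation by parts gives
$$\sum_m(y_m-\bar y)C_m=-\sum_{j<M}(y_{j+1}-y_j)\big(C_{\le j}-u_{\le j}C_{\le M}\big).\tag{16}$$

Gaps smaller than $Y/L_1$ contribute $O(Y)$ to (16). A larger gap exceeds the combined effect of exploration, pending updates and movement within the window. So a type-$n$ task goes to one of the first $j$ experts whenever one of them is idle.

The arriving type is independent of the idle set. Lemma 2 and (8), applied to each of the $2^M$ subsets of experts, therefore give for such $j$
$$C_{\le j}\ge\nu_n\min(1,j/d)L_1-o(L_1),\qquad C_{\le M}=\nu_nL_1+o(L_1).$$
For $j<M$, the difference $\min(1,j/d)-u_{\le j}$ is at least $\min(1/d-\max_m u_m,\ \min_m u_m)$. This is bounded away from zero on $\mathcal S$.

The gaps sum to at least $\sqrt V\ge Y/2$, so (16) is at most $-cL_1Y$ for a constant $c>0$. By (15), $V$ decreases. This proves the claim.

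The left side of (14) is now $O(Y)$, and $\sum_jC_j=\nu_nL+o(L)$. Solving for the counts gives
$$C_{m,n}(I)=\nu_nu_{m,n}L+o(L)+O(Y),\qquad L_1\le L\le L_2.\tag{17}$$
Taking $L=L_2$ proves (5). Substituting into (3) proves the remaining assertion. ∎

### C. Proof of Proposition 2

The matrix $K$ is stochastic and similar to the symmetric matrix with entries $\Delta_{nk}\sqrt{\nu_n\nu_k/(D_n^*D_k^*)}$. Its eigenvalues thus lie in $[-1,1]$. That symmetric matrix is congruent to $\Delta$, and $\Delta_{11}+\Delta_{22}-2\Delta_{12}<0$. Hence $\lambda_{\min}<0$.

Put $q_{m,n}=D_{m,n}/D_n^*$, $x=q-1$ and $\bar x=M^{-1}\sum_mx_m$. The linearization of (6) at the mixed state is
$$(Jx)_m=-\frac1M\Big[x_m+b\,(K-\mathbf 1\nu^\top)(x_m-\bar x)\Big].\tag{18}$$
Since $K\mathbf 1=\mathbf 1$, subtracting $\mathbf 1\nu^\top$ replaces the eigenvalue $1$ by $0$ and preserves the others. The eigenvalues of $J$ are therefore $-1/M$ and $-(1+b\lambda)/M$, where $\lambda$ ranges over the nontrivial eigenvalues of $K$. This proves part 1.

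In the coordinates $q$, the equation reads
$$\dot q_m=Ku_m-F_mq_m.\tag{19}$$
For a positive vector $a$, put $\mathcal R(a)=\max a/\min a$. With entrywise quotients, $\mathcal R(u_m/u_j)=\mathcal R(q_m/q_j)^b$.

At an equilibrium, $q_m/q_j$ is proportional to $Ku_m/Ku_j$. When $\sigma>0$, each entry of the latter is an average of the entries of $u_m/u_j$ with positive weights. Thus $\mathcal R(q_m/q_j)<\mathcal R(u_m/u_j)$ unless $u_m/u_j$ is constant.

For $b\le1$, all the vectors $u_m$ must therefore be proportional. They sum to $\mathbf 1$, so each is constant, and (19) gives $q_m=\mathbf 1$. ∎

### D. Proof of Theorem 1

We first transfer properties of the equation to the algorithm, following the standard ODE method [13]. Let $\Phi_\tau$ be the flow of $\Psi$. Positive solutions exist for all $\tau\ge0$, because they are bounded above and satisfy $\dot D\ge-D$.

By Proposition 1, the process is an Euler scheme with step $\kappa L_2\to0$ and local error $o(\kappa L_2)$ until it leaves $\mathcal S$. Up to that time, Gronwall's inequality gives
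$$D(t+\lfloor\tau/\kappa\rfloor)=\Phi_\tau(D(t))+o(1),\tag{20}$$
uniformly in $t$ and in bounded $\tau$.

**Lemma 3.** The following hold w.o.p.

1. If $\Phi_\tau(D(1))$ stays admissible and converges to an asymptotically stable admissible equilibrium, then $D(t)=\Phi_{\kappa t}(D(1))+o(1)$ for all $t\le\kappa^{-A}$.
2. Let $\mathcal S$ be an admissible box containing $D(1)$. If $\Psi$ points strictly inward on a face not containing $D(1)$, the process does not exit through that face.
3. If the process stays in $\mathcal S$ and $T\ge1/\kappa$, then
$$G_T=\frac1T\sum_{m,n}C_{m,n}([1,T])\,D_{m,n}(T+1)+o(1).\tag{21}$$

*Proof.* For part 1, take $\mathcal S$ to be a compact admissible neighborhood of the orbit's closure. Given small $\rho$, choose $\rho'$ and $S$ so that solutions starting within $\rho'$ of the equilibrium stay within $\rho$ and are within $\rho'/2$ at time $S$. By (20), the process follows the orbit into the $\rho'$-ball. It then returns to that ball every $\lfloor S/\kappa\rfloor$ steps and stays within $2\rho$ in between.

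For part 2, $\Psi$ points strictly inward on a collar of the face of fixed width. A block of $L_2$ steps moves the state by $o(1)$, and a block starting in the collar ends farther from the face. So the collar cannot be crossed.

For part 3, the difference between $G_T$ and the sum in (21) is
$$-\frac{2\sigma}T\sum_{m,n}\Big\langle w^{(m)}(T+1)-w_n,\sum_{t\le T:\,(m_t,n_t)=(m,n)}U_t\Big\rangle .$$
The choice of $m_t$ does not depend on $U_t$. By (8) and Cauchy–Schwarz, the difference is $\prec T^{-1/2}$. ∎

**Part 1.** From zero models, the solution of the equation is
$$D_{m,n}(\tau)=e^{-\tau/M}(\|w_n\|^2+\sigma^2)+(1-e^{-\tau/M})D_n^* .\tag{22}$$
Along it, $u_{m,n}=1/M<1/d$. Proposition 2 and Lemma 3 show that the process follows (22) throughout the horizon. Equations (5) and (21) then give the shares and (7).

**Part 2.** We show that noise forces escape from the unstable equilibrium, in the spirit of [14]. Assumption 1 now holds with $\omega=1/8$, so $Y\le2\kappa^{-1/16}$.

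Suppose the experts' states remain within $\rho$ of one another until time $\kappa^{-3}$. Near the orbit (22), we then have $\Psi(D)_m=(D^*-D_m)/M+O(\rho)$. This linear drift is contracting, so for small $\rho$, Proposition 1 keeps the process within $O(\rho)$ of (22). Hence $|x|=O(\rho)$ on $[\kappa^{-2},\kappa^{-3}]$. We derive a contradiction w.o.p.

*Removing the gate fluctuations.* Use blocks of length $L=\lceil\kappa^{-1/4}\rceil$. By (17), every block has
$$C_{m,n}=(\nu_n/M+O(\rho)+o(1))L.\tag{23}$$
In particular, every expert sees every type in every block. After the first block, (10) gives $a_t^2/\kappa\prec\kappa^{3/4}$.

Let $g_n=(\Delta_{kn}/D_k^*-1)_{k\le N}$, so that $\sum_n\nu_ng_n=0$. Restoring the type index on $y$, define
$$\tilde x_j=x_j-\kappa\sum_n\frac{y_{j,n}}{\gamma(D_n^*)^b}\,g_n .$$
Then $\tilde x-x=O(\kappa Y)$.

Since $b>1$, (9) gives $\ell_t-(B_t\|e_t\|^2)^b\prec a_t^2/\kappa$. Taylor expansion in $\chi_t$ shows that $(B_t\|e_t\|^2)^b$ has conditional mean $\gamma D_{m_t,n_t}^b+O(\kappa)$. Combining (12) and (13), we get
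$$\tilde x(t+1)-\tilde x(t)=\kappa\big(\xi_t+f_t+O(\kappa^{2/3})\big),\tag{24}$$
where, for $(m,n)=(m_t,n_t)$,
$$f_{t,j}=-\mathbb 1\{j=m\}\,x_m-\big((1+x_{m,n})^b-1\big)\big(\mathbb 1\{j=m\}-1/M\big)g_n .$$
The term $\xi_t$ is a martingale difference with bounded moments. It consists of $g_{n_t}/M$ in every expert's coordinates, together with the centered contributions of (12) and of $(B_t\|e_t\|^2)^b$.

By (18) and (23), the average of $f_t$ over a block starting at $x$ is
$$Jx+O\big((\rho+o(1))|x|\big)+O(\kappa^{2/3}).\tag{25}$$

*Noise in an unstable direction.* Let $\phi$ be a left eigenvector of $K$ for $\lambda_{\min}$, so that $\phi^\top\mathbf 1=0$. The functional $W(x)=\phi^\top(x_1-x_2)$ is a left eigenvector of $J$ with positive eigenvalue. Choose $n$ with $\phi^\top g_n=\lambda_{\min}\phi_n/\nu_n\ne0$.

On a step with $(m_t,n_t)=(1,n)$, $W(\xi_t)$ is the centered version of
$$\sum_k\frac{\phi_k}{\kappa D_k^*}\Big(\|Q_t(z_t-w_k)\|^2-\|Q_t(w-w_k)\|^2\Big)-\frac{\phi^\top g_n}{\gamma(D_n^*)^b}(B_t\|e_t\|^2)^b .$$
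We claim that its conditional variance is bounded below. Otherwise, take a sequence along which the variance tends to zero, fix typical values of $z_t$, and pass to a subsequence on which the Gram matrix of the vectors involved converges.

With $s$ fixed, the variables $\|Q_tv\|^2/\kappa$ converge jointly in law to $\|\mathsf Gv\|^2/(s-1)$, where $\mathsf G$ is a standard Gaussian matrix with $s-1$ rows. The displayed expression therefore converges to a quadratic form in $\mathsf G$ plus a nonzero multiple of $\|\mathsf Ge\|^\alpha$, with $e\ne0$. Since $\alpha>2$, this limit is not constant, which proves the claim.

*An increasing quadratic form.* By hypothesis, $J$ has no zero eigenvalue. Split $x=x^++x^-$ into unstable and stable components. Choose inner products on the two subspaces such that
$$\langle x^+,Jx^+\rangle\ge c|x^+|^2,\qquad\langle x^-,Jx^-\rangle\le-c|x^-|^2 .$$
For $R\ge1$, set $\Gamma(x,x')=R\langle x^+,x'^+\rangle-\langle x^-,x'^-\rangle$. Then $\Gamma(x,Jx)\ge c'|x|^2$ with $c'>0$.

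Consider the $T\asymp\kappa^{-3}$ steps in the complete blocks after the first. The functional $W$ vanishes on the stable subspace, and a positive fraction of the steps have $(m_t,n_t)=(1,n)$. The variance bound and (8) thus give
$$\sum_t|\xi_t^+|^2\ge c''T,\qquad\sum_t|\xi_t|^2=O(T),$$
with constants independent of small $\rho$. Fix $R$ so that $\sum_t\Gamma(\xi_t,\xi_t)\ge2T$, and then take $\rho$ small.

By (24), the total change in $\Gamma(\tilde x,\tilde x)$ has three parts.

- The terms quadratic in the increments sum to at least $\kappa^2T$, since $f_t=O(\rho)$.
- The martingale term $2\kappa\sum_t\Gamma(\tilde x(t),\xi_t)$, stopped if $|\tilde x|>1$, is $\prec\kappa\sqrt T$. This is $o(\kappa^2T)$.
- By (25), the remaining linear terms contribute at least $2\kappa L\big(\tfrac{c'}2|x|^2-O(\kappa^{2/3})|x|-O(\kappa^{4/3})\big)$ per block. Their total is at least $-O(\kappa^{7/3}T)$.

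So $\Gamma(\tilde x,\tilde x)$ increases by at least $\kappa^2T/2$, which tends to infinity. This is impossible because $\tilde x$ is bounded. ∎

### E. Proof of Theorem 2

For parts 1 and 2, take $\mathcal S=[\sigma^2,\bar D]^{M\times N}$. This box is admissible, because $u_{m,n}<1$ and $u_{m,n}\le(\bar D/\sigma^2)^b/M$. It is invariant under the flow. The process also stays in it: $D\ge\sigma^2$ by definition, and Lemma 3 applies to the upper faces.

**Part 1.** We use a projective contraction in the manner of Birkhoff [15]. Along a solution of (19), let $R=\max_{m,n,k}q_{m,n}/q_{m,k}$. Since $2b\le1$,
$$\frac{u_{m,n}}{u_{m,k}}=\Big(\frac{q_{m,k}}{q_{m,n}}\Big)^b\frac{\sum_jq_{j,k}^{-b}}{\sum_jq_{j,n}^{-b}}\le R^{2b}\le R .$$
Let $k_0>0$ be the smallest entry of $K$. Every entry of $Ku_m$ lies between $\min u_m$ and $(1-k_0)\max u_m+k_0\min u_m$. Hence $(Ku_m)_n/(Ku_m)_k\le R-k_0(R-1)$.

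At any triple attaining $R$, it follows that
$$\frac{d}{d\tau}\frac{q_{m,n}}{q_{m,k}}=\frac{(Ku_m)_n-R(Ku_m)_k}{q_{m,k}}\le-c(R-1)$$
for a constant $c>0$. Thus $R\to1$ as $\tau\to\infty$, and so $Ku_m-F_m\mathbf 1\to0$. Since $F_m$ is bounded below, (19) gives $q_m\to\mathbf 1$.

The mixed state is asymptotically stable by Proposition 2. Parts 1 and 3 of Lemma 3 finish the proof.

**Part 2.** Here $b<1$. Put $c_1=\nu_{\min}\bar D^{-b}\delta/4$, and choose $0<\zeta\le\delta/2$ with $\zeta^{1-b}\le c_1$. Along a solution, let $n$ attain $Z=\max_kZ_k$. Then $u_{m,k}\ge\bar D^{-b}/Z$ for all $m,k$.

Call expert $m$ close if $D_{m,n}\le\zeta$. For a close expert, (6) gives
$$Z\dot D_{m,n}\ge2c_1-D_{m,n}^{1-b}\ge c_1 .$$
Every other expert satisfies $\dot D_{m,n}\ge-F_mD_{m,n}$, and $\sum_mF_m=1$. Hence
$$\dot Z_n\le-\frac{bc_1}Z\sum_{m\text{ close}}D_{m,n}^{-b-1}+b\zeta^{-b}.$$
If $Z\ge2M\zeta^{-b}$, the close experts account for at least half of $Z$. Hölder's inequality then yields
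$$\dot Z_n\le-\frac{bc_1}2\Big(\frac Z{2M}\Big)^{1/b}+b\zeta^{-b}.$$
The right side is at most $-1$ once $Z\ge C_1M$, where $C_1$ depends only on $b,\nu,\delta,\bar D$.

So there is a time $S_0$, uniform over starting points in $\mathcal S$, after which $Z\le C_1M$. From then on, every $u_{m,k}\ge c_2/M$, where $c_2=\bar D^{-b}/C_1$.

Apply (20) over the preceding $\lfloor S_0/\kappa\rfloor$ steps. The process has $u_{m,k}\ge c_2/(2M)$ at all times after $S_0/\kappa$. By (5), for $T\ge2\max(S_0,1)/\kappa$,
$$C_{m,k}([1,T])\ge\nu_kc_2T/(5M).$$
By the triangle inequality, each expert has $D_{m,k}\ge\delta/4$ for some $k$. Equation (21) now gives $G_T\ge\nu_{\min}c_2\delta/20-o(1)$.

**Part 3.** Call an expert's initial type its own type and the other types foreign. Let $\Delta_{\max}$ be the largest entry of $\Delta$. Consider the box
$$|D_{m,n}-2\sigma^2|\le C_2\sigma^\alpha\quad(n\text{ own}),\qquad \delta/2\le D_{m,k}\le2\Delta_{\max}\quad(k\text{ foreign}).$$
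The initial state lies in its interior. Since $\alpha>2$, for fixed $C_2$ we have $Z_n/\big(M_0(2\sigma^2)^{-b}\big)\to1$ as $\sigma\to0$, uniformly on the box and in $M_0$.

For small $\sigma$, own shares therefore lie in $[1/(2M_0),1/d)$. Foreign shares are at most $C_3\sigma^\alpha/M_0$, with $C_3$ independent of $C_2$. In particular, the box is admissible. We check its faces.

- On an own lower face, all terms of (6) are positive. On a foreign upper face, all are negative.
- On an own upper face, $M_0\dot D\le(-\nu_{\min}C_2/2+C_3\Delta_{\max})\sigma^\alpha$. This is negative for large $C_2$.
- On a foreign lower face, $M_0\dot D\ge\nu_{\min}\delta/4-C_3\sigma^\alpha\delta/2$. This is positive for small $\sigma$.

By Lemma 3, the process stays in the box. Equations (5) and (21) give
$$G_T\le2\sigma^2+(C_2+2NC_3\Delta_{\max})\sigma^\alpha+o(1).\qquad∎$$
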